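# Deterministic Identification over Gaussian MIMO Networks: Forwarded Bits Act as SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic identification when a transmitter with peak power $P$ is heard by several multi-antenna nodes, which reach the decoder through a network of rate-limited links. Let $\mathbf H_k$ be the static channel to node $k$, with unit noise variance. Let $F_k$ be the minimum cut from that node to the decoder, in bits per block. We prove that the largest codebook of blocklength $n$ satisfies
$$\log M=\frac n2\log\det\Big(\mathbf I+P\sum_k\min\{F_k,n\}\,\mathbf H_k^{\mathsf T}\mathbf H_k\Big)+O(n).$$
Here the two error probabilities are fixed with sum below one, $n$ and every $F_k$ exceed a constant, and the nodes, but not the transmitter, share randomness. The constants depend only on the numbers of antennas and the error probabilities. If all links have equal budgets in both directions, the formula still holds when the decoder questions the nodes interactively. We also determine the multiple-access region for identifying a tuple of messages. Finally, consider a static Gaussian MIMO relay network without feedback to the transmitter, in which every node has a path to the decoder. Its identification capacity on the $n\log n$ scale is half the rank of the first hop, whatever the ranks of the later hops.

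## I. Introduction

In the identification problem of Ahlswede and Dueck [1], the decoder receives a query and must decide whether it equals the transmitted message. With a deterministic encoder, a Gaussian channel supports $2^{Rn\log n}$ messages [2]. Salariseddigh and Deppe [3] showed that the deterministic identification (DI) capacity of a MIMO channel of rank $r$ lies between $r/4$ and $r/2$. They compared the growth $rn\log n$ with the growth $rn\log\mathrm{SNR}$ of transmission codes, and asked for non-asymptotic and multi-user results. For the scalar channel, Colomer, Deppe, Boche and Winter [5] refined the galaxy codes of [4] and proved that the capacity is $1/2$. Applied to each spatial mode, their code gives $r/2$. Related point-to-point results appear in [6]–[8].

In these works the decoder holds the entire analog channel output. In a distributed antenna system or a relay network it does not. This is an obstacle for DI, because the codes operate far above the Shannon capacity. An intermediate node cannot decode the message and pass it on. It cannot run the test either, because it does not know the query.

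We determine how much of the DI gain survives a network.

1. Up to $O(n)$, the logarithm of the optimal codebook size is given by Telatar's log-determinant formula, with the SNR of each node multiplied by the number of bits it can deliver to the decoder (Theorem 1). The multiplier saturates at $n$. In this sense $n\log n$ is an instance of $n\log\mathrm{SNR}$.
2. On symmetric networks, interaction gains at most $O(n)$, even with any number of rounds of query-dependent questions.
3. The same substitution gives the multiple-access region for joint identification (Theorem 2).
4. In a wireless relay network without feedback to the transmitter, only the first hop limits the capacity, provided every node can reach the decoder (Theorem 3).

The usual DI converse finds two codewords with nearly equal output distributions. In an interactive network the distribution seen by the decoder depends on the query, so we use a different argument. We show that a DI code that can be tested with $F$ bits is decodable, with probability bounded away from zero, once the SNR is multiplied by a constant times $F$.

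### A. Related Works in Transmission and Communication Complexity

Telatar [9] found the transmission capacity of the Gaussian MIMO channel. For relay networks, the cut-set bound is tight up to a gap independent of the channel gains [10]. The transmission pre-log is therefore the *smallest* rank of a cut, in contrast with Theorem 3. Relays that forward bits without decoding were studied in [11], and similarity queries on compressed sources in [12]. In distributed Gaussian estimation, the Fisher information that a node can convey is at most linear in its bit budget [13].

Our converse reduces DI to testing the correlation of two Gaussian vectors. The bound for that problem (Lemma 2), and the device of shifting the correlation with public randomness, are due to Hadar, Liu, Polyanskiy and Shayevitz [14]. We include a short proof, in the spirit of the work on the gap-Hamming problem [15]–[17]. The reduction itself is, to our knowledge, new.

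Our codebooks use the nested spheres and projection tests of [4], [5], arranged by random ball partitions as in [18]. The nodes forward random Fourier features [19], quantized to one bit as in [20]. Shared randomness is removed by Newman's argument [21].

### B. Notations

We write $[\![M]\!]=\{1,\dots,M\}$. The logarithm $\log$ is binary and $\ln$ is natural. For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm. Standard Gaussian vectors $\mathbf U,\mathbf V$ are *$\rho$-correlated* if $\mathbf U=\rho\mathbf V+\sqrt{1-\rho^2}\,\mathbf U'$, where $\mathbf U'$ is standard Gaussian and independent of $\mathbf V$.

## II. System Model

### A. Channel Inputs and Noise

The transmitter has $N_T$ antennas. An input $\mathbf x\in\mathbb R^{N_T\times n}$ is *admissible* if all its entries lie in $[-\sqrt P,\sqrt P]$. There are $K$ receiving nodes, and node $1$ is the decoder. Node $k$ has $N_k\ge1$ antennas and observes
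$$\mathbf Y_k=\mathbf H_k\mathbf x+\mathbf Z_k\in\mathbb R^{N_k\times n}.\tag{1}$$
The matrices $\mathbf H_k$ are fixed and known to everyone, and some may be zero. All noise entries are independent $\mathcal N(0,1)$ variables. Put $N_R=\sum_kN_k$ and $d_k=nN_k$.

### B. Network Model

The nodes are joined by directed noiseless links. Link $e$ carries at most $B_e\in\mathbb N$ bits per block. The network is *symmetric* if every link has a reverse link with the same budget.

For $k\ne1$, let $F_k$ be the smallest total budget of the links leaving a set of nodes that contains $k$ but not $1$. Put $F_1=\infty$. A node with $F_k=0$ cannot influence the decoder and may be deleted. Define
$$g_k=\min\{F_k,n\},\qquad \mathsf C_n=\frac12\log\det\Big(\mathbf I+P\sum_{k=1}^Kg_k\mathbf H_k^{\mathsf T}\mathbf H_k\Big).\tag{2}$$

The nodes share a random variable $\omega$, independent of the noise. The transmitter does not know $\omega$ and receives no feedback.

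## III. Coding Scheme and Preliminaries

**Definition 1 (Identification Code).** An $(n,M,e_1,e_2)$-code consists of admissible codewords $\mathbf x_1,\dots,\mathbf x_M$, a protocol and a decision rule.

The protocol follows a fixed schedule of one-bit transmissions, using link $e$ at most $B_e$ times. Each bit is a function of $\omega$, the sender's observation and the bits it has received so far.

The decoder alone is given a query $j\in[\![M]\!]$. In an *interactive* code its outgoing bits may also depend on $j$. In a *passive* code they may not. At the end it accepts or rejects, using everything it knows. For all $i\neq j$ we require
$$\Pr(\text{reject}\mid\mathbf x_i\text{ sent, query }i)\le e_1,\qquad \Pr(\text{accept}\mid\mathbf x_i\text{ sent, query }j)\le e_2 .$$

**Definition 2 (Identification Capacity).** A rate $R$ is achievable if, for all $e_1,e_2>0$ and all large $n$, there is an $(n,M,e_1,e_2)$-code with $\log M\ge Rn\log n$. The supremum of the achievable rates is $\mathbb C_{\rm I}$.

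**Definition 3 (Multiple Access).** Divide the transmit antennas among $L$ users. User $\ell$ encodes one of $M_\ell$ messages on its own antennas. A multiple-access code is a code as in Definition 1 whose messages and queries are the tuples in $\prod_\ell[\![M_\ell]\!]$. The capacity region is the closure of the set of achievable rate tuples.

For $\mathcal S\subseteq[\![L]\!]$, a subscript $\mathcal S$ on a matrix selects the columns of the users in $\mathcal S$. We define $\mathsf C_n(\mathcal S)$ by (2) with $\mathbf H_{k,\mathcal S}$ in place of $\mathbf H_k$.

### A. Forwarding

Consider a node that observes $\mathbf Y=\boldsymbol\mu'+\mathbf Z\in\mathbb R^d$ and forwards $b\le d$ bits. For $s\in[\![b]\!]$, the shared randomness supplies independent variables: $\boldsymbol\theta_s\sim\mathcal N(\mathbf 0,\mathbf I/d)$, $\phi_s$ uniform on $[0,2\pi)$, and $\tau_s$ uniform on $[-1,1]$. The node forwards the *sketch*
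$$\xi_s=\operatorname{sign}\big(\cos(\langle\boldsymbol\theta_s,\mathbf Y\rangle+\phi_s)-\tau_s\big),\qquad s\in[\![b]\!].$$
This operation uses neither the codebook nor the query.

### B. Decoding

Suppose that the query predicts the noiseless signal $\boldsymbol\mu$ at this node. With $\psi_s=\langle\boldsymbol\theta_s,\boldsymbol\mu\rangle+\phi_s$, the decoder computes
$$\hat\kappa=\frac2b\sum_s\xi_s\cos\psi_s,\qquad \hat\lambda(\mathbf a)=-2\sqrt{\frac db}\sum_s\xi_s\langle\boldsymbol\theta_s,\mathbf a\rangle\sin\psi_s .\tag{3}$$
The first statistic measures the distance from $\mathbf Y$ to $\boldsymbol\mu$. The second measures the displacement in the direction $\mathbf a$.

**Lemma 1 (Sketch Statistics).** *Let $\kappa=\exp(-\|\mathbf Y-\boldsymbol\mu\|^2/(2d))$ and $\|\mathbf a\|\le1$. Then*
$$\mathbb E(\hat\kappa-\kappa)^2\le\frac4b,\qquad \mathbb E\Big(\hat\lambda(\mathbf a)-\kappa\sqrt{b/d}\,\langle\mathbf a,\boldsymbol\mu'-\boldsymbol\mu\rangle\Big)^2\le5 .$$

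*Proof.* See Appendix A. ∎

## IV. Main Results

### A. Capacity Theorems

**Theorem 1.** *Let $e_1,e_2>0$ and $e_1+e_2<1$. There is a constant $c=c(N_T,N_R,e_1,e_2)$ with the following property. For all $n$, $P$, channel matrices and networks with $\min_kg_k\ge c$, the largest size $M^*$ of a passive $(n,M,e_1,e_2)$-code satisfies*
$$|\log M^*-n\mathsf C_n|\le cn .$$
*If the network is symmetric, the same holds for interactive codes.*

**Theorem 2.** *Under the same assumptions, and after enlarging $c(N_T,N_R,e_1,e_2)$, the following statements hold for $L$ users.*

*(a) Every passive multiple-access code, and every interactive one on a symmetric network, satisfies*
$$\sum_{\ell\in\mathcal S}\log M_\ell\le n\mathsf C_n(\mathcal S)+cn\qquad\text{for all }\mathcal S\subseteq[\![L]\!].$$

*(b) Let $R_\ell\ge0$ and $\sum_{\ell\in\mathcal S}R_\ell\le\mathsf C_n(\mathcal S)$ for all $\mathcal S$. Then there is a passive multiple-access code with $\log M_\ell\ge(n-L!)R_\ell-cn$ for all $\ell$.*

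**Corollary 1 (Polynomial Budgets).** *Fix $P$, the channel matrices, and a graph in which every node has a path to the decoder. Let $B_e=\lceil n^{\beta_e}\rceil$ with $\beta_e>0$. Let $\beta(k)$ be the maximum, over paths from $k$ to the decoder, of the smallest $\beta_e$ on the path, with $\beta(1)=\infty$. Let $\mathbf H(t)$ be the stack of the matrices $\mathbf H_k$ with $\beta(k)>t$. Then for passive codes, and for interactive codes on symmetric networks,*
$$\mathbb C_{\rm I}=\frac12\int_0^1\operatorname{rank}\mathbf H(t)\,dt .$$
*The multiple-access capacity region consists of the nonnegative tuples with*
$$\sum_{\ell\in\mathcal S}R_\ell\le\frac12\int_0^1\operatorname{rank}\mathbf H_{\mathcal S}(t)\,dt\qquad\text{for all }\mathcal S.$$

*Proof.* For $k\neq1$ we have $F_k=\Theta(n^{\beta(k)})$. Indeed, an optimal path crosses every cut. Conversely, the nodes reachable from $k$ through links with $\beta_e>\beta(k)$ form a cut of budget $O(n^{\beta(k)})$.

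Let $t\in(0,1)$ differ from every $\beta(k)$. In $\sum_kg_k\mathbf H_k^{\mathsf T}\mathbf H_k$, the terms with $\beta(k)<t$ have norm $o(n^t)$. The other terms sum to a matrix of the same rank as $\mathbf H(t)$, whose nonzero eigenvalues grow faster than $n^t$. So for large $n$, exactly $\operatorname{rank}\mathbf H(t)$ eigenvalues exceed $n^t$. All eigenvalues are $O(n)$. Integrating over $t$ gives $\mathsf C_n/\log n\to\frac12\int_0^1\operatorname{rank}\mathbf H(t)\,dt$. The same holds for each $\mathcal S$. Now apply Theorems 1 and 2. ∎

For $K=1$, Theorem 1 gives $\frac n2\log\det(\mathbf I+nP\mathbf H^{\mathsf T}\mathbf H)+O(n)$ for the channel of [3]. Corollary 1 then gives the MIMO multiple-access region $\sum_{\ell\in\mathcal S}R_\ell\le\frac12\operatorname{rank}\mathbf H_{\mathcal S}$. If the receive array has rank $r$ and can forward only $\sqrt n$ bits per block, the capacity is exactly $r/4$.

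Next, replace the noiseless links by wireless ones in the transmitter's band. At time $t\in[\![n]\!]$, node $k$ receives
$$\mathbf Y_k(t)=\mathbf H_k\mathbf x(t)+\sum_{k'}\mathbf H_{kk'}\mathbf X_{k'}(t)+\mathbf Z_k(t).\tag{4}$$
The signal $\mathbf X_{k'}(t)$ obeys the peak constraint. It is a deterministic function of the earlier observations of node $k'$, and also of the query if $k'=1$. There is no shared randomness. A link from $k'$ to $k$ is present if $\mathbf H_{kk'}\ne\mathbf 0$.

**Theorem 3.** *Fix a network of the form (4). Let $r$ be the rank of the stack of the matrices $\mathbf H_k$, taken over the decoder and all nodes with a path to it. For fixed $e_1,e_2>0$ with $e_1+e_2<1$, the largest code satisfies*
$$\frac r2\,n\log n-O(n\log\log n)\le\log M^*\le\frac r2\,n\log n+O(n).$$
*In particular, $\mathbb C_{\rm I}=r/2$.*

For example, a first hop of rank $r$ followed by a single-antenna hop has one degree of freedom for transmission. For identification it keeps the full $r$-fold spatial gain.

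### B. Converse Proof via Correlation Testing

Alice holds $\mathbf U$ and Bob holds $\mathbf V$, a $\rho$-correlated pair in $\mathbb R^d$. They share independent public randomness. Let $\alpha(\rho)$ be the acceptance probability of a given test.

**Lemma 2 (Correlation Testing, cf. [14]).** *Let $0\le\rho\le1/2$. Every test satisfies $|\alpha(\rho)-\alpha(0)|\le\rho\sqrt d$. If the test is carried out by exchanging at most $B$ bits, including the announcement of the decision, then $|\alpha(\rho)-\alpha(0)|\le\rho\sqrt{2B\ln2}$.*

*Proof.* See Appendix B. ∎

Fix an $(n,M,e_1,e_2)$-code that is passive, or interactive on a symmetric network. Put
$$\varepsilon=1-e_1-e_2,\qquad\rho_k=\frac{\varepsilon}{6K\sqrt{N_Rg_k}} .$$

**An auxiliary channel.** Let $J$ be a uniform message and let $\mathbf V_1,\dots,\mathbf V_K$ be independent standard Gaussian matrices. Define $\mathbf W=(\mathbf W_k)_k$ by
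$$\mathbf W_k=\mathbf H_k\mathbf x_J+\rho_k\mathbf V_k .\tag{5}$$
Using fresh randomness, draw $J'$ from the posterior distribution of $J$ given $\mathbf W$. Then $(J',\mathbf W)$ and $(J,\mathbf W)$ have the same law. We will prove that
$$\Pr(J'=J)\ge\varepsilon/2 .\tag{6}$$

For $0\le k\le K$, define experiment $k$ as follows. Run the network with transmitted message $J$ and query $J'$. For $k'\le k$, let the channel noise be
$$\mathbf Z_{k'}=\rho_{k'}\mathbf V_{k'}+\sqrt{1-\rho_{k'}^2}\,\mathbf Z'_{k'},$$
and for $k'>k$ let $\mathbf Z_{k'}=\mathbf Z'_{k'}$. The matrices $\mathbf Z'_{k'}$ are fresh standard Gaussians, and $\omega$ is independent of everything else. Let $\alpha_k$ be the probability of acceptance.

**The two end points.** In experiment $0$ the noise is independent of $(J,J')$. Hence
$$\alpha_0\le e_2+\Pr(J'=J).\tag{7}$$

In experiment $K$ we have $\mathbf Y_k=\mathbf W_k+\sqrt{1-\rho_k^2}\,\mathbf Z_k'$ for all $k$. So the observations depend on $(J,J')$ only through $\mathbf W$, and $(J',\mathbf Y)$ has the same law as $(J,\mathbf Y)$. Given $J$, the observations follow (1). The network therefore sees exactly the distribution that arises when the query is the transmitted message, and
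$$\alpha_K\ge1-e_1 .\tag{8}$$

**Neighboring experiments.** Experiments $k-1$ and $k$ differ only in the correlation of $(\mathbf Z_k,\mathbf V_k)$. Give $\mathbf Z_k$ to Alice and $\mathbf V_k$ to Bob. Make the following variables public: $J$, $\omega$, the pairs $(\mathbf Z_{k'},\mathbf V_{k'})$ with $k'\ne k$, and the randomness used to draw $J'$. They are independent of $(\mathbf Z_k,\mathbf V_k)$. Alice can compute every observation. Bob can compute $J'$ and every observation except $\mathbf Y_k$.

If $g_k=n$, the first bound of Lemma 2 gives $|\alpha_k-\alpha_{k-1}|\le\rho_k\sqrt{nN_k}$. Otherwise $g_k=F_k$, and we choose a minimum cut $\mathcal U$ with $k\in\mathcal U$ and $1\notin\mathcal U$.

- For a passive code, Alice runs the whole protocol, which does not need the query. She sends Bob the at most $F_k$ bits that leave $\mathcal U$. Bob then runs the nodes outside $\mathcal U$.
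- For an interactive code, Alice runs the nodes in $\mathcal U$ and Bob runs the others. By symmetry, at most $2F_k$ bits cross the cut.

Finally Bob announces the decision. At most $3F_k$ bits are exchanged, so the second bound of Lemma 2 applies with $B=3F_k$. In every case,
$$|\alpha_k-\alpha_{k-1}|\le3\rho_k\sqrt{N_Rg_k}=\frac{\varepsilon}{2K}.$$
Summing over $k$ and using (7) and (8) proves (6).

**Counting codewords.** Divide each $\mathbf W_k$ by $\rho_k$. The result is the output of a unit-noise MIMO channel with matrix $\sqrt\gamma\,\mathbf G$. Here $\gamma=36K^2N_R/\varepsilon^2$, and $\mathbf G$ is the stack of the matrices $\sqrt{g_k}\mathbf H_k$. Let $p$ be the transition density of this channel. By (6),
$$\frac\varepsilon2\le\frac1M\int\max_ip(\mathbf w\mid\mathbf x_i)\,d\mathbf w .$$

Let $\sigma_1,\dots,\sigma_{N_T}\geq0$ be the singular values of $\mathbf G$. In the basis of right singular vectors, each entry of an admissible input is at most $\sqrt{N_TP}$ in absolute value. The standard normal density $\varphi$ satisfies
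$$\int\sup_{|m|\le v}\varphi(w-m)\,dw=1+\frac{2v}{\sqrt{2\pi}}\le\sqrt{2(1+v^2)} .$$
Applying this to each mode and each channel use gives
$$M\le\frac2\varepsilon\prod_{i=1}^{N_T}\big(2(1+\gamma N_TP\sigma_i^2)\big)^{n/2}\le\frac2\varepsilon\,(2\gamma N_T)^{nN_T/2}\,2^{n\mathsf C_n}.$$
This is the upper bound of Theorem 1.

For Theorem 2(a), fix the messages of the users outside $\mathcal S$, both in the transmitted tuple and in the query. Their signals are then known constants. What remains is a single-user code of size $\prod_{\ell\in\mathcal S}M_\ell$ for the matrices $\mathbf H_{k,\mathcal S}$, to which the bound applies. ∎

### C. Achievable Coding Scheme

Node $k$ forms a sketch of $b_k=\lfloor g_k/K\rfloor$ bits, using its own independent part $\omega_k$ of the shared randomness. We take $c\ge K$, so that $g_k/(2K)\le b_k\le n/K$.

The links leaving any nonempty set $\mathcal U\not\ni1$ have total budget at least $\max_{k\in\mathcal U}F_k\ge\sum_{k\in\mathcal U}b_k$. By the integral max-flow min-cut theorem, all sketches can be routed to the decoder simultaneously.

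Let $\boldsymbol\Gamma$ be the stack of the matrices $\sqrt{b_k/N_k}\,\mathbf H_k$. Then
$$\frac{\mathbf G^{\mathsf T}\mathbf G}{2KN_R}\preceq\boldsymbol\Gamma^{\mathsf T}\boldsymbol\Gamma\preceq\mathbf G^{\mathsf T}\mathbf G .\tag{9}$$
Replacing $\mathbf G$ by $\boldsymbol\Gamma$ therefore changes each $\mathsf C_n(\mathcal S)$ by at most a constant.

Let $\Lambda=\lceil\log n\rceil$ and $Q=L\cdot L!$, where $L=1$ for a single user. A constant $T\ge1$ will be chosen below. We construct a codebook with the following property.

**Separation property.** Each codeword $\mathbf x$ has test directions $\mathbf a_{q,h}\in\mathbb R^{N_R\times n}$ of norm at most one, for $q\in[\![Q]\!]$ and $0\le h<\Lambda$. For every other codeword $\mathbf x'$, the matrix $\mathbf z=\boldsymbol\Gamma(\mathbf x'-\mathbf x)/\sqrt n$ satisfies
$$\|\mathbf z\|\ge4\sqrt n\qquad\text{or}\qquad\langle\mathbf a_{q,h},\mathbf z\rangle\ge14KT\,2^h\ \text{ for some }q,h.\tag{10}$$

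A superscript $(k)$ selects the rows that belong to node $k$. Thus
$$\mathbf z^{(k)}=\sqrt{b_k/d_k}\;\mathbf H_k(\mathbf x'-\mathbf x).$$

For the query $\mathbf x$, the decoder evaluates (3) for each node $k$, with $\boldsymbol\mu=\mathbf H_k\mathbf x$. Node $k$ *passes* if
$$\hat\kappa_k\ge\tfrac14\qquad\text{and}\qquad|\hat\lambda_k(\mathbf a^{(k)}_{q,h})|\le T2^h\ \text{ for all }q,h .$$
The decoder accepts if all nodes pass. This code is passive.

### D. Rate and Error Analysis

**Lemma 3 (Layered Codebook).** *Let $\delta>0$, $n\ge2$ and $1\le m\le n$. Let $\mathbf E$ be a matrix with at most $N_T$ columns. There is a set $\mathcal C$ of admissible inputs of length $m$ with*
$$\log|\mathcal C|\ge\frac m2\log\det(\mathbf I+P\mathbf E^{\mathsf T}\mathbf E)-c'(N_T,\delta)\,n$$
*and the following property. Each $\mathbf x\in\mathcal C$ has matrices $\mathbf a_0,\dots,\mathbf a_{\Lambda-1}$ of norm at most one such that, for every other $\mathbf x'\in\mathcal C$, the matrix $\mathbf z=\mathbf E(\mathbf x'-\mathbf x)/\sqrt n$ satisfies*
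$$\|\mathbf z\|\ge n\delta\qquad\text{or}\qquad\langle\mathbf a_h,\mathbf z\rangle\ge2^h\delta/16\ \text{ for some }h .$$

*Proof.* See Appendix C. ∎

We take $\delta=16(14KT+2\sqrt{N_T})$.

**One user.** Apply Lemma 3 with $\mathbf E=\boldsymbol\Gamma$ and $m=n$. Then (10) holds, and (9) gives $\log M\ge n\mathsf C_n-cn$.

**Several users.** The inequalities in Theorem 2(b) describe the rate region of a Gaussian multiple-access channel with independent Gaussian inputs. This region is a polymatroid (see [22]). Hence $(R_\ell)$ is dominated by a convex combination $\sum_\pi w_\pi R^\pi$ of its corner points. Here $\pi$ runs over the orderings of the users, and
$$R^\pi_\ell=\mathsf C_n(\mathcal S\cup\{\ell\})-\mathsf C_n(\mathcal S)\geq 0,$$
where $\mathcal S$ is the set of users after $\ell$ in $\pi$.

Give each $\pi$ its own time segment of length $\lceil w_\pi(n-L!)\rceil$. These lengths sum to at most $n$, and unused inputs are set to zero. In a nonempty segment $\pi$, user $\ell$ uses the codebook of Lemma 3 for
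$$\mathbf E=\mathbf D\boldsymbol\Gamma_{\{\ell\}},\qquad\mathbf D=(\mathbf I+P\boldsymbol\Gamma_{\mathcal S}\boldsymbol\Gamma_{\mathcal S}^{\mathsf T})^{-1/2}.$$
Its full codebook is the product over the segments. We have
$$\det(\mathbf I+P\mathbf E^{\mathsf T}\mathbf E)=\frac{\det(\mathbf I+P\boldsymbol\Gamma_{\mathcal S\cup\{\ell\}}\boldsymbol\Gamma_{\mathcal S\cup\{\ell\}}^{\mathsf T})}{\det(\mathbf I+P\boldsymbol\Gamma_{\mathcal S}\boldsymbol\Gamma_{\mathcal S}^{\mathsf T})}.$$
With (9), this gives $\log M_\ell\ge(n-L!)R_\ell-cn$.

The index $q$ enumerates the pairs $(\pi,\ell)$. The corresponding test directions are $\mathbf D\mathbf a_h$, extended by zero outside the segment. They have norm at most one because $\mathbf D$ is a contraction.

To verify (10), take two distinct tuples and a segment $\pi$ in which they differ. Let $\ell$ be the first user in $\pi$ whose words differ there. Restricted to this segment,
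$$\mathbf D\mathbf z=\frac{\mathbf E(\mathbf x'_\ell-\mathbf x_\ell)}{\sqrt n}+\frac{\mathbf D\boldsymbol\Gamma_{\mathcal S}(\mathbf x'_{\mathcal S}-\mathbf x_{\mathcal S})}{\sqrt n},$$
where subscripts on the inputs select the users' rows. The operator norm of $\mathbf D\boldsymbol\Gamma_{\mathcal S}$ is at most $P^{-1/2}$. So the last term has norm at most $2\sqrt{N_T}$. By Lemma 3, either
$$\|\mathbf z\|\ge n\delta-2\sqrt{N_T}\ge4\sqrt n,$$
or, for some $h$,
$$\langle\mathbf D\mathbf a_h,\mathbf z\rangle\ge2^h\delta/16-2\sqrt{N_T}\ge14KT2^h.$$
This proves (10).

**Error Analysis.** Let $\kappa_k$ be the quantity $\kappa$ of Lemma 1 at node $k$. Define the event
$$\mathcal E_k=\{\|\mathbf Z_k\|^2\le2d_k,\ |\hat\kappa_k-\kappa_k|\le1/10\}.$$
Chebyshev's inequality and Lemma 1 give $\Pr(\mathcal E_k^c)\le2/d_k+400/b_k\le402/b_k$.

**Type I Error.** Suppose that the query is the transmitted codeword. On $\mathcal E_k$ we have $\kappa_k\ge e^{-1}$, so $\hat\kappa_k\ge1/4$. By Lemma 1, the test with indices $(q,h)$ fails with probability at most $5/(T^24^h)$. Therefore
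$$\sum_k\Pr(\text{node }k\text{ does not pass})\le\sum_k\Big(\frac{402}{b_k}+\frac{7Q}{T^2}\Big).\tag{11}$$

**Type II Error.** Suppose that $\mathbf x'$ is transmitted and $\mathbf x\ne\mathbf x'$ is queried. If $\mathcal E_k$ holds and node $k$ passes, then $\kappa_k\ge0.15>e^{-2}$. It follows that
$$\|\mathbf H_k(\mathbf x'-\mathbf x)\|\le2\sqrt{d_k}+\sqrt{2d_k}<4\sqrt{d_k},$$
which means $\|\mathbf z^{(k)}\|<4\sqrt{b_k}$.

In the first case of (10), some $k$ has $\|\mathbf z^{(k)}\|\ge4\sqrt{b_k}$, because $\sum_kb_k\le n$. This node can pass only outside $\mathcal E_k$.

In the second case, some $k$ has $\langle\mathbf a_{q,h}^{(k)},\mathbf z^{(k)}\rangle\ge14T2^h$. If $\mathcal E_k$ holds and this node passes, then
$$\kappa_k\langle\mathbf a_{q,h}^{(k)},\mathbf z^{(k)}\rangle-\hat\lambda_k(\mathbf a_{q,h}^{(k)})\ge2.1\,T2^h-T2^h>T .$$
By Lemma 1, such a deviation has probability at most $5/T^2$.

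In both cases there is a node $k$, determined by $(\mathbf x,\mathbf x')$, with
$$\Pr(\text{node }k\text{ passes})\le\frac{402}{b_k}+\frac5{T^2}.\tag{12}$$

Choose first $T$ and then $c$ so large that the bound in (11) is at most $e_1$ and the bound in (12) is at most $e_2$. Since $K\le N_R$ and $L\le N_T$, all constants depend only on $N_T,N_R,e_1,e_2$. This completes the proofs of Theorems 1 and 2. ∎

*Remark.* The decision is a conjunction of $K$ local tests. If every node were told the query for free, one bit from each node would achieve the performance of $g_k=n$. Theorem 1 shows that on a symmetric network, sending information about the query costs as much, up to a constant factor, as sending information about the observations.

### E. Wireless Relay Networks

**Removing the shared randomness.** Fix $P$ and the channel matrices, so that $\log M=O(n\log n)$. Let $p_k(i,j,\omega_k)$ be the probability, over the noise, that node $k$ passes when $i$ is sent and $j$ is queried.

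Fix $\eta>0$. Hoeffding's inequality and a union bound over the $M^2$ pairs $(i,j)$ give a list of $2^{b_0}$ values of $\omega_k$, with $b_0=O(\log n)$, on which every average of $p_k(i,j,\cdot)$ is within $\eta$ of its expectation. If $\omega_k$ is drawn uniformly from this list, the bounds (11) and (12) grow by at most $K\eta$.

Node $k$ obtains a uniform index into its list from the signs of $b_0$ noise samples, taken while nobody transmits. It forwards the index with its sketch. Thus $O(\log n)$ idle channel uses and $O(\log n)$ additional bits per node make all nodes deterministic.

**Proof of Theorem 3.** Let $\mathcal A$ consist of the decoder and all nodes with a path to it. Apart from the transmitter, the nodes in $\mathcal A$ hear only each other. By induction on time, the decision is a function of the query and the matrices $\mathbf H_k\mathbf x+\mathbf Z_k$, $k\in\mathcal A$. Theorem 1 for a single node holding all these matrices gives the upper bound.

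For the lower bound, we simulate noiseless links. A link conveys one bit by repeating $\pm\sqrt P$ on a suitable antenna for $\lceil\log n\rceil^2$ channel uses, while everyone else is silent. The error probability is $\exp(-\Omega((\log n)^2))$.

Give each link the budget $B=\lfloor n/\lceil\log n\rceil^3\rfloor$. This takes $O(n/\log n)$ channel uses in total, and all bits arrive correctly with probability $1-o(1)$. Reserve these channel uses at the end of the block, and $b_0$ idle ones at the beginning. Reserve $Kb_0$ bits of each link for the list indices.

The transmitter uses the remaining $n'=n-O(n/\log n)$ channel uses while the nodes are silent. Apply the scheme of Theorem 1 to the nodes in $\mathcal A$, with error probabilities $e_1/2$ and $e_2/2$, and take $\eta$ small. For large $n$ every $g_k$ is at least $B/2$. Hence
$$\log M\ge\frac r2\,n'\log B-O(n)=\frac r2\,n\log n-O(n\log\log n).\qquad∎$$

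## V. Conclusions and Perspectives

For fixed error probabilities, the size of DI codes over a distributed Gaussian MIMO receiver is described by (2), up to a bounded number of bits per channel use. The minimum cuts of the network enter as gains inside the determinant. The super-exponential growth of DI codes therefore survives links that carry a vanishing number of bits per channel use. The spatial gain of the first hop also survives later hops of lower rank.

### A. Open Problems

Our gap grows with the number of nodes, so it does not resolve massive arrays in which $K$ grows polynomially with $n$. For interactive codes we have treated only symmetric networks. Our multiple-access results concern queries about the whole message tuple. When the query concerns one user and the other messages are arbitrary, the capacity region under unequal link budgets remains open.

## Appendix A: Proof of Lemma 1; Sketch Statistics

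Condition on $\mathbf Y$ and put $\mathbf v=\mathbf Y-\boldsymbol\mu$. Averaging over $\tau_s$ turns $\xi_s$ into $\cos(\langle\boldsymbol\theta_s,\mathbf v\rangle+\psi_s)$. Given $\boldsymbol\theta_s$, the angle $\psi_s$ is uniform modulo $2\pi$. Hence
$$\mathbb E[2\xi_s\cos\psi_s\mid\boldsymbol\theta_s]=\cos\langle\boldsymbol\theta_s,\mathbf v\rangle,\qquad\mathbb E[-2\xi_s\sin\psi_s\mid\boldsymbol\theta_s]=\sin\langle\boldsymbol\theta_s,\mathbf v\rangle .$$

The Gaussian characteristic function gives $\mathbb E\cos\langle\boldsymbol\theta_s,\mathbf v\rangle=\kappa$. Differentiating in the direction $\mathbf a$ gives
$$\mathbb E\big[\langle\boldsymbol\theta_s,\mathbf a\rangle\sin\langle\boldsymbol\theta_s,\mathbf v\rangle\big]=\kappa\langle\mathbf a,\mathbf v\rangle/d.$$

Given $\mathbf Y$, the summands in (3) are independent. So $\hat\kappa$ has conditional mean $\kappa$ and conditional variance at most $4/b$. Likewise, $\hat\lambda(\mathbf a)$ has conditional mean $\kappa\sqrt{b/d}\,\langle\mathbf a,\mathbf v\rangle$ and conditional variance at most $4d\,\mathbb E\langle\boldsymbol\theta_1,\mathbf a\rangle^2\le4$.

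Finally, $\mathbf v=\boldsymbol\mu'-\boldsymbol\mu+\mathbf Z$, and the term $\kappa\sqrt{b/d}\,\langle\mathbf a,\mathbf Z\rangle$ has second moment at most one. ∎

## Appendix B: Proof of Lemma 2; Correlation Testing

The density of $(\mathbf U,\mathbf V)$ is continuously differentiable in $L^1$ as a function of $\rho\in(-1,1)$. Its logarithmic derivative at $\rho=0$ is $\langle\mathbf U,\mathbf V\rangle$, which has mean zero and second moment $d$. Taking expectations at $\rho=0$, we obtain
$$\alpha'(0)=\mathbb E\big[(\mathbb 1_{\rm accept}-\tfrac12)\langle\mathbf U,\mathbf V\rangle\big],\qquad\text{so}\qquad|\alpha'(0)|\le\tfrac12\sqrt d .\tag{13}$$

Now consider a $B$-bit protocol. By averaging, it suffices to treat a fixed value of the public randomness. Let $\Pi$ be the transcript. The inputs that produce a given transcript form a product set. So $\mathbf U$ and $\mathbf V$ remain independent given $\Pi$.

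Let $\mathbf m,\mathbf m'$ be their conditional means and $\boldsymbol\Sigma,\boldsymbol\Sigma'$ their conditional covariances, which are positive definite. Then
$$d=\mathbb E\langle\mathbf U,\mathbf V\rangle^2=\mathbb E\operatorname{tr}\big((\boldsymbol\Sigma+\mathbf m\mathbf m^{\mathsf T})(\boldsymbol\Sigma'+\mathbf m'\mathbf m'^{\mathsf T})\big)\ge\mathbb E\langle\mathbf m,\mathbf m'\rangle^2+\mathbb E\operatorname{tr}(\boldsymbol\Sigma\boldsymbol\Sigma').$$
Applying $v\ge1+\ln v$ to the positive eigenvalues of $\boldsymbol\Sigma\boldsymbol\Sigma'$ gives
$$\operatorname{tr}(\boldsymbol\Sigma\boldsymbol\Sigma')\ge d+\ln\det\boldsymbol\Sigma+\ln\det\boldsymbol\Sigma' .$$
A Gaussian maximizes entropy for a given covariance. Hence $\mathbb E\ln\det\boldsymbol\Sigma\ge-2I(\mathbf U;\Pi)$, with information measured in nats, and likewise for $\boldsymbol\Sigma'$. Since $\mathbf U$ and $\mathbf V$ are independent,
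$$\mathbb E\langle\mathbf m,\mathbf m'\rangle^2\le2I(\mathbf U;\Pi)+2I(\mathbf V;\Pi)\le2I(\mathbf U,\mathbf V;\Pi)\le2B\ln2 .$$
The decision is a function of $\Pi$, and $\mathbb E[\langle\mathbf U,\mathbf V\rangle\mid\Pi]=\langle\mathbf m,\mathbf m'\rangle$. So (13) and the Cauchy–Schwarz inequality give
$$|\alpha'(0)|\le\tfrac12\sqrt{2B\ln2}.\tag{14}$$

Finally, fix $\rho_0\in[0,1/2]$. Let $\mathbf R$ be a public standard Gaussian vector and let $(\tilde{\mathbf U},\tilde{\mathbf V})$ be $\tilde\rho$-correlated. The vectors
$$\mathbf U=\sqrt{\rho_0}\,\mathbf R+\sqrt{1-\rho_0}\,\tilde{\mathbf U},\qquad\mathbf V=\sqrt{\rho_0}\,\mathbf R+\sqrt{1-\rho_0}\,\tilde{\mathbf V}$$
have correlation $\rho_0+(1-\rho_0)\tilde\rho$. Running the given test on them defines a test for $(\tilde{\mathbf U},\tilde{\mathbf V})$ with the same number of bits. Its derivative at $\tilde\rho=0$ is $(1-\rho_0)\alpha'(\rho_0)$.

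By (13), $|\alpha'(\rho_0)|\le\sqrt d$ for every test. By (14), $|\alpha'(\rho_0)|\le\sqrt{2B\ln2}$ for a $B$-bit protocol. Integrating over $\rho_0\in[0,\rho]$ proves the lemma. ∎

## Appendix C: Proof of Lemma 3; Layered Codebook

**A packing.** Let $\sigma_1,\dots,\sigma_\nu$ be the singular values of $\mathbf E$ with $P\sigma_i^2\ge1$. Then
$$\prod_{i\le\nu}P\sigma_i^2\ge2^{-N_T}\det(\mathbf I+P\mathbf E^{\mathsf T}\mathbf E).$$
If $\nu=0$, a single codeword suffices. Otherwise, consider the inputs whose columns are combinations of the corresponding right singular vectors, with coefficients in $[-\sqrt{P/N_T},\sqrt{P/N_T}]$. These inputs are admissible. Their images under $\mathbf x\mapsto\mathbf E\mathbf x/\sqrt n$ fill a box of dimension $N=\nu m$ and volume
$$\prod_{i\le\nu}\Big(\frac{4P\sigma_i^2}{N_Tn}\Big)^{m/2}.$$

Choose a maximal subset of the box with pairwise distances at least $\delta$. The balls of radius $\delta$ around its points cover the box, and each has volume at most $(2\pi e\delta^2/N)^{N/2}$. The subset therefore has at least
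$$\Big(\frac{2\nu m}{\pi eN_T\delta^2n}\Big)^{N/2}\prod_{i\le\nu}(P\sigma_i^2)^{m/2}\ge2^{-O(n)}\det(\mathbf I+P\mathbf E^{\mathsf T}\mathbf E)^{m/2}$$
points. Here we used $(m/n)^m\ge e^{-n}$. The implied constant depends only on $N_T$ and $\delta$.

**Thinning.** We work in the $N$-dimensional span of the box and thin the packing once for each $h=0,\dots,\Lambda-1$. Put $\delta_h=4^h\delta$ and $r_h=2^h\delta_{h+1}$.

Draw a Poisson process of centers whose expected number in a ball of radius $r_h+\delta_{h+1}$ is one. Keep a point if exactly one center lies within distance $r_h+\delta_{h+1}$ of it, and this center lies within distance $r_h$. Each point is kept with probability $e^{-1}(1+2^{-h})^{-N}$. Fix a realization that keeps at least this fraction of the current points.

The squared distance from a kept point to its center lies in $[0,r_h^2]$. Divide this range into $2^{2h+5}$ intervals of length $\delta_h^2/2$, and retain only the points in the most frequent interval.

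After all $\Lambda$ rounds, the surviving fraction is at least
$$\prod_{h<\Lambda}e^{-1-N2^{-h}}\,2^{-2h-5}\ge2^{-3N-\Lambda^2-6\Lambda}=2^{-O(n)}.$$
Let $\mathcal C$ consist of the inputs whose images survive.

**Test directions.** For a survivor $\mathbf y$ with center $\mathbf o$ in round $h$, let $\mathbf a_h$ be the unit vector from $\mathbf y$ towards $\mathbf o$, or zero if they coincide.

Let $\mathbf y'$ be another survivor with $\|\mathbf y'-\mathbf y\|<n\delta\le\delta_\Lambda$. Choose $h<\Lambda$ with $\delta_h\le\|\mathbf y'-\mathbf y\|<\delta_{h+1}$. The center $\mathbf o$ of $\mathbf y$ in round $h$ lies within $r_h+\delta_{h+1}$ of $\mathbf y'$, so it is also the center of $\mathbf y'$. Consequently,
$$2\langle\mathbf o-\mathbf y,\mathbf y'-\mathbf y\rangle=\|\mathbf y'-\mathbf y\|^2+\|\mathbf y-\mathbf o\|^2-\|\mathbf y'-\mathbf o\|^2\ge\delta_h^2/2 .$$
Since $\|\mathbf o-\mathbf y\|\le r_h$, we obtain
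$$\langle\mathbf a_h,\mathbf y'-\mathbf y\rangle\ge\frac{\delta_h^2}{4r_h}=\frac{2^h\delta}{16}.\qquad∎$$
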